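\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rea}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of the stability criterion\\
for linear positive systems on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bartosiewicz proved that, on a time scale that is unbounded above and has
bounded graininess, uniform exponential stability of a positive time-invariant
linear system is equivalent to positivity of the coefficients of its
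characteristic polynomial. A short proof is given here, based on the
intermediate value theorem and the product rule. It uses neither the
Perron--Frobenius theorem nor the spectral criterion of stability on time
scales, and it yields explicit decay constants that depend only on the matrix
of the system. The criterion of positive stabilizability for single-input
systems is then recovered.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A system is positive when nonnegative initial states produce nonnegative
trajectories. Calculus on time scales allows such systems to be written in one
form, $x^\Delta=Ax$, whether time flows, jumps or does both (the basic notions
are recalled in the Appendix).

In continuous and in discrete time, stability of a positive system can be read
off the signs of the coefficients of $\chi_A(\lambda)=\det(\lambda I-A)$; see
\cite{FR,Ka}. Bartosiewicz \cite[Theorem~4.8]{Ba} extended this test to all
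time scales that are unbounded above and have bounded graininess. His proof
combines five earlier results: the Perron--Frobenius theorem, the spectral
criterion of uniform exponential stability \cite{DKS}, the location of the
stability region between a disc and a half-plane \cite{DKSW}, the matrix
criterion of positivity \cite{DKSW,Ba13}, and the equivalence of two notions of
stability \cite{Ba19}.

We prove the same theorem without any of these results. Positivity of the
coefficients shows at once that every matrix on the segment from $I$ to $-A$ is
invertible. The column sums of the inverse start at $1$ and cannot reach $0$
along this segment. At its end they are the weights of a linear Lyapunov
function, and the product rule gives exponential decay. The converse follows
from one identity for a scalar equation.

The tools are old. The conclusion of Proposition~\ref{weight} belongs to the
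theory of M-matrices \cite{FP}, \cite[Chapter~6]{BP}, and keeping a solution
positive by continuation in a parameter is a familiar device there and in
proofs of maximum principles. Linear Lyapunov functions are standard for
positive systems \cite{HCH}. On time scales, decay estimates have been obtained
from Lyapunov functions in \cite{PR} and from matrix measures in \cite{RW}. So
one could also assemble a proof from the M-matrix theorem, the matrix criterion
of positivity and the Coppel inequality of \cite{RW}. Our contribution is a
direct argument that needs none of these either. The whole proof consists of
Propositions~\ref{metzler} and~\ref{weight} and the proof of
Theorem~\ref{main}.

In \cite[Theorem~5.4]{Ba} the stability test is applied to stabilization of
single-input systems by a feedback that keeps them positive. For completeness
we derive this application in Section~\ref{sec:stab}. Nothing in that section
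is needed for the main theorem.

\section{Preliminaries}

Throughout, $\T$ is a time scale with $\sup\T=+\infty$, forward jump $\sigma$
and graininess $\mu(t)=\sigma(t)-t$. We write $f^\sigma=f\circ\sigma$. We use
the following basic rules for delta differentiable functions, which are
necessarily continuous \cite[Chapter~1]{BoP}.
\begin{itemize}
\item[(D1)] If $\mu(t)>0$, then $f^\Delta(t)$ is the quotient
$(f(s)-f(t))/(s-t)$ at $s=\sigma(t)$. If $\mu(t)=0$, it is the limit of this
quotient as $s$ decreases to $t$ in $\T$.
\item[(D2)] $f^\sigma=f+\mu f^\Delta$ and
$(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta$.
\item[(D3)] A real function with $f^\Delta\geq0$ on $\T\cap[t_0,+\infty)$ is
nondecreasing there.
\end{itemize}

Let $A=(a_{ij})$ be a real $n\times n$ matrix. We study the system
\begin{equation}\label{sys}
x^\Delta(t)=Ax(t),\qquad t\in\T,\quad x(t)\in\R^n .
\end{equation}
For $t_0\in\T$ and $x_0,c\in\R^n$, the problem $x^\Delta=Ax+c$, $x(t_0)=x_0$
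has exactly one solution on $\T\cap[t_0,+\infty)$; see \cite{BoP} or
\cite[Lemma~2.3]{RW}. By uniqueness, it is linear in $(x_0,c)$. A
\emph{trajectory} is always such a forward solution.

Inequalities for vectors and matrices are entrywise. The standard basis of
$\R^n$ is $e_1,\dots,e_n$, and $\one$ is the \emph{row} $(1,\dots,1)$. We use
the norm $\|x\|=\sum_i|x_i|$. Another norm would only change the constant $C$
in Definition~\ref{dstab}.

\section{Positive systems on time scales}

\begin{df}
System \eqref{sys} is \emph{positive} if, for every $t_0\in\T$, each trajectory
with $x(t_0)\geq0$ satisfies $x(t)\geq0$ for all $t\geq t_0$ in $\T$.
\end{df}

\begin{prop}\label{metzler}
If \eqref{sys} is positive, then $a_{ij}\geq0$ for $i\neq j$.
\end{prop}

\begin{proof}
Let $x(t_0)=e_j$. The function $x_i$ is nonnegative and vanishes at $t_0$, so
$a_{ij}=x_i^\Delta(t_0)\geq0$ by (D1).
\end{proof}

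\begin{prop}\label{weight}
If \eqref{sys} is positive and all coefficients of $\chi_A$ are positive, then
$A$ is invertible and all entries of the row $p=-\one A^{-1}$ are positive.
\end{prop}

\begin{proof}
Write $\chi_A(\lambda)=\sum_{k=0}^n c_k\lambda^k$, and let
$M_\theta=(1-\theta)I-\theta A$ for $\theta\in[0,1]$. Then
\[
\det M_\theta=\sum_{k=0}^n c_k(1-\theta)^k\theta^{\,n-k}>0 ,
\]
so $p(\theta)=\one M_\theta^{-1}$ and $m(\theta)=\min_j p_j(\theta)$ are
continuous on $[0,1]$. If $m(\theta)=p_j(\theta)=0$ for some $\theta$ and $j$,
then the $j$th entry of $\one=p(\theta)M_\theta$ reads
\[
1=-\theta\sum_{i\neq j}p_i(\theta)\,a_{ij},
\]
and the right side is nonpositive by Proposition~\ref{metzler}. So $m$ has no
zero. Since $m(0)=1$, we get $m(1)>0$, and $p(1)=-\one A^{-1}$.
\end{proof}

\section{Stability}

The two notions below are those of \cite[Definitions~4.1 and~4.6]{Ba}.

\begin{df}\label{dstab}
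System \eqref{sys} is \emph{uniformly exponentially stable} if for some
$C\geq1$, some $\alpha>0$ and some neighborhood $V$ of $0$ the estimate
\begin{equation}\label{decay}
\|x(t)\|\leq Ce^{-\alpha(t-t_0)}\|x_0\|
\end{equation}
holds whenever $t\geq t_0$ are in $\T$ and $x(t_0)=x_0\in V$. A positive system
is \emph{positively uniformly exponentially stable} if the same is true with
$x_0$ restricted to the nonnegative vectors in $V$.
\end{df}

\begin{theorem}\label{main}
Let \eqref{sys} be a positive system on a time scale with $\sup\T=+\infty$.
Then these conditions are equivalent:
\begin{itemize}
\item[(i)] the system is uniformly exponentially stable;
\item[(ii)] the system is positively uniformly exponentially stable;
\item[(iii)] all coefficients of $\chi_A$ are positive.
\end{itemize}
When they hold, \eqref{decay} is valid for all $x_0\in\R^n$ with
$C=p_{\max}/p_{\min}$ and $\alpha=1/p_{\max}$, where $p_{\min}$ and $p_{\max}$
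are the least and the greatest entry of $p=-\one A^{-1}$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Necessity: (ii) implies (iii). Let $\lambda$ be an eigenvalue of $A$, and let
$wA=\lambda w$ for a complex row $w$ with some $w_j\neq0$. Start a trajectory
$x$ at a positive multiple of $e_j$ lying in $V$. Then $z=wx$ satisfies
$z^\Delta=\lambda z$, $z(t_0)\neq0$ and $z(t)\to0$ as $t\to+\infty$. By (D2),
\begin{equation}\label{modulus}
(|z|^2)^\Delta=\lambda z\bar z+(1+\mu\lambda)z\,\bar\lambda\bar z
=\bigl(2\rea\lambda+\mu|\lambda|^2\bigr)|z|^2 .
\end{equation}
If $\rea\lambda\geq0$, then $|z|^2$ is nondecreasing by (D3), which is
impossible. So every root of the real monic polynomial $\chi_A$ has negative
real part. Such a polynomial is a product of factors $\lambda+a$ and
$(\lambda+a)^2+\omega^2$ with $a>0$ and $\omega\in\R$, so its coefficients are
positive.

Sufficiency: (iii) implies (i). By Proposition~\ref{weight}, $p_{\min}>0$. Let
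$\alpha=1/p_{\max}$, and suppose first that $x_0\geq0$. Then $x\geq0$, so
$y=px$ satisfies
\[
y\geq0,\qquad y^\Delta=pAx=-\one x\leq-\alpha y .
\]
Put $E(t)=e^{\alpha(t-t_0)}$. For $s>t$ we have
$E(s)-E(t)\leq\alpha E(s)(s-t)$, so $E^\Delta\leq\alpha E^\sigma$ by (D1).
Hence, by (D2),
\[
(Ey)^\Delta=E^\Delta y+E^\sigma y^\Delta\leq E^\sigma(\alpha y+y^\Delta)\leq0 .
\]
By (D3), $E(t)y(t)\leq y(t_0)$. Since $p_{\min}\|x\|\leq y\leq p_{\max}\|x\|$,
this gives \eqref{decay} with $C=p_{\max}/p_{\min}$. An arbitrary $x_0$ equals
$x_0^+-x_0^-$ with $x_0^\pm\geq0$ and $\|x_0\|=\|x_0^+\|+\|x_0^-\|$, so
\eqref{decay} extends to it by linearity.
\end{proof}

\begin{rem}
Theorem~4.8 of \cite{Ba} is the equivalence of (ii) and (iii) for bounded
graininess. The factorization that ends the proof of necessity is classical and
is used there too. Our proof needs no bound on $\mu$, although such a bound is
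known to be necessary for stability (see \cite[Section~4]{Ba}). The constants
$C$ and $\alpha$ are the same on all time scales on which the system is
positive. In particular, one estimate covers all positive Euler discretizations
of a stable positive system $\dot x=Ax$, with uniform or nonuniform steps.
\end{rem}

\section{Stabilization}\label{sec:stab}

In this section, as in \cite{Ba}, the graininess is bounded. We put
$\gamma=1/\sup\mu\in(0,+\infty]$, and $\gamma I$ is the diagonal matrix with
diagonal entries $\gamma$. Consider
\begin{equation}\label{control}
x^\Delta=Ax+bu,\qquad b\in\R^n,\quad u(t)\in\R .
\end{equation}

\begin{df}
System \eqref{control} is \emph{positive} if nonnegative initial states and
nonnegative piecewise continuous controls give nonnegative trajectories. It is
\emph{positively stabilizable} if, for some real row $K=(k_1,\dots,k_n)$, the
system $x^\Delta=(A+bK)x$ is positive and positively uniformly exponentially
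stable.
\end{df}

Now we do need the matrix criterion of positivity, and we include a proof.

\begin{prop}[\cite{DKSW,Ba13}]\label{positive}
A system $x^\Delta=Mx$ is positive if and only if $M+\gamma I\geq0$.
\end{prop}

\begin{proof}
The inequality says that $M$ is nonnegative off the diagonal and that
$I+\mu(t)M\geq0$ for all $t\in\T$. It is necessary by Proposition~\ref{metzler}
and the identity $x^\sigma=(I+\mu M)x$.

Conversely, assume it, and let $x^\Delta=Mx+\varepsilon\one^T$ with
$x(t_0)\geq0$ and $\varepsilon>0$. Let $\tau$ be the supremum of those
$t\geq t_0$ in $\T$ for which $x\geq0$ on $\T\cap[t_0,t]$. Suppose that $\tau$
is finite. Then $\tau\in\T$ and $x(\tau)\geq0$ by continuity. If $\mu(\tau)>0$,
then $x(\sigma(\tau))\geq0$ by (D2). If $\mu(\tau)=0$, every coordinate that
vanishes at $\tau$ has delta derivative at least $\varepsilon$ there, so
$x\geq0$ just to the right of $\tau$. Both cases contradict the choice of
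$\tau$. Thus $x\geq0$ for all $t\geq t_0$, and we let $\varepsilon\to0$.
\end{proof}

Let \eqref{control} be positive. Taking $u=0$ gives $A+\gamma I\geq0$, and
taking $x_0=0$, $u=1$ gives $b\geq0$ by (D1). By Proposition~\ref{positive},
the closed-loop system is therefore positive exactly when
\begin{equation}\label{lower}
k_j\geq\alpha_j:=\max\{-(A+\gamma I)_{ij}/b_i:\ b_i>0\},\qquad j=1,\dots,n,
\end{equation}
where $\max\emptyset=-\infty$.

Let $W$ be the span of $b,Ab,\dots,A^{n-1}b$ and let $r=\dim W$. Define
$d_1,\dots,d_r$ by $A^rb+\sum_{i=1}^r d_iA^{i-1}b=0$. Put $v_r=b$ and
$v_{i-1}=Av_i+d_ib$ for $i=r,\dots,1$. Then $v_1,\dots,v_r$ is a basis of $W$
and $v_0=0$. Finally, let $\mathcal S_\T$ be the set of $\lambda\in\C$ for
which the scalar equation $z^\Delta=\lambda z$ is uniformly exponentially
stable.

\begin{theorem}[{\cite[Theorem~5.4]{Ba}}]
A positive single-input system \eqref{control} is positively stabilizable if
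and only if
\begin{equation}\label{rank}
\rank[\lambda I-A,\,b]=n\quad\text{for all }
\lambda\in\spec(A)\setminus\mathcal S_\T
\end{equation}
and some row $K$ satisfies \eqref{lower} together with $Kv_i<d_i$ for
$i=1,\dots,r$.
\end{theorem}

\begin{proof}
We use the same factorization as \cite{Ba}. We have
$(A+bK)v_i=v_{i-1}-(d_i-Kv_i)v_r$, so $A+bK$ acts on $W$ by a companion matrix.
On $\R^n/W$ it induces the same map as $A$. If $g$ is the characteristic
polynomial of that map, then
\[
\chi_{A+bK}=q_K\,g,\qquad
q_K(\lambda)=\lambda^r+\sum_{i=1}^r(d_i-Kv_i)\lambda^{i-1}.
\]
A number $\lambda$ is a root of $g$ exactly when $wA=\lambda w$ for a nonzero
complex row $w$ that vanishes on $W$. For a left eigenvector, vanishing on $W$
means $wb=0$. So \eqref{rank} says that all roots of $g$ lie in
$\mathcal S_\T$.

Necessity. Let $K$ stabilize the system positively, so that \eqref{lower}
holds. Apply the necessity part of the proof of Theorem~\ref{main} to $A+bK$.
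The roots of $q_K$ have negative real parts, so its coefficients $d_i-Kv_i$ are
positive. For a root $\lambda$ of $g$, the function $z=wx$ in that proof decays
exponentially, uniformly in $t_0$. Every solution of $z^\Delta=\lambda z$
starting at $t_0$ is a multiple of it, so $\lambda\in\mathcal S_\T$.

Sufficiency. By \eqref{modulus}, the points of $\mathcal S_\T$ have negative
real parts, so $g$ has positive coefficients. The same is true of $q_K$ by
assumption, and hence of $\chi_{A+bK}$. The closed-loop system is positive by
\eqref{lower}, so Theorem~\ref{main} applies.
\end{proof}

\section{Conclusion}

The coefficient test for a positive system on a time scale reduces to the
positivity of one row vector, $-\one A^{-1}$, and this follows from the
intermediate value theorem. The vector does not involve the time scale, which
explains why the test does not. The argument relies on $A$ being constant, and
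stabilization was treated only for a single input, as in \cite{Ba}.

\section*{Appendix}

\noindent\textbf{Calculus on time scales}

\noindent A \emph{time scale} is a nonempty closed set $\T\subset\R$. When
$\sup\T=+\infty$, its \emph{forward jump} is $\sigma(t)=\inf\{s\in\T:s>t\}$ and
its \emph{graininess} is $\mu(t)=\sigma(t)-t$. A function $f$ on $\T$ has
\emph{delta derivative} $f^\Delta(t)$ at $t$ if, for each $\varepsilon>0$,
\[
|f(\sigma(t))-f(s)-f^\Delta(t)(\sigma(t)-s)|\leq\varepsilon|\sigma(t)-s|
\]
for all $s\in\T$ close enough to $t$. Complex and vector functions are
differentiated componentwise. The restriction to $\T$ of a differentiable
function on $\R$ is delta differentiable. For $\T=\R$ one has $f^\Delta=f'$,
and for $\T=h\Z$ with $h>0$ one has $f^\Delta(t)=(f(t+h)-f(t))/h$.

\end{document}
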